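# The Worst-case Mixing Time of Multiple-try Metropolis on Unimodal Variable Selection Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Lee, Luo, Sang and Zhou (2022) proved that locally balanced multiple-try Metropolis (MTM) with $N$ trials mixes in $O((M/N)\log(1/\pi_{\min}))$ iterations on a strongly unimodal target with neighborhoods of size at most $M$, provided that $N$ is not too large. In Bayesian variable selection, the last factor can be as large as the sample size $n$. We show that under their conditions the bound can be divided by $\log(R/M)$, where $R$ is the guaranteed posterior ratio of the best move, and that the new bound is attained in linear regression.

Our examples have highly collinear designs, two true predictors, a sufficiently large per-variable penalty $\lambda\le\sqrt n$, and noise nearly orthogonal to the design. In the first, model size is capped at order $\log n$, and every reversible add-delete-swap sampler needs order $n/\lambda$ moves from the worst start. For admissible $N$, MTM with square root weights then has mixing time of exact order $Mn/(N\lambda)$. In the second, the cap plays no role, and every reversible add-delete sampler needs $(n/\lambda)^{1-\delta}$ moves from the empty model, for any fixed $\delta>0$.

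## 1 Introduction

Posterior computation for Bayesian model selection usually relies on Markov chains that change one or two variables at a time. For variable selection with $n$ observations and $p$ predictors, Yang, Wainwright and Jordan [2] proved rapid mixing of a Metropolis–Hastings (MH) algorithm by showing that the posterior is unimodal. Later work took unimodality as the hypothesis and analyzed better samplers, including informed MH algorithms [3, 4] and the MTM algorithm [5] with locally balanced weights [1, 6, 7]. The bounds in [1, 2, 4] contain the factor $\log(1/\pi_{\min})$, where $\pi_{\min}$ is the smallest posterior probability. In regression this factor typically grows linearly in $n$.

The bound of Chang et al. [1] has two parts: the relaxation time $M/N$ and the factor $\log(1/\pi_{\min})$. The limits of the first part have been studied, and $N$ trials increase the spectral gap by at most a factor of $N$ [8, 9]. The second part comes from converting a spectral gap into a mixing time, and it looks wasteful. In the simulations of [1], the chain simply adds the true variables and deletes the false ones. One might therefore expect that, for a unimodal regression posterior, the factor can be replaced by a polynomial in the model size.

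The slow-mixing examples in [2, 3] do not decide this question. They rest on bottlenecks, caused by multimodality or by poorly chosen weights, and the conditions of [1] exclude bottlenecks. Exponentially long ascents are well known in local search [10], including for quadratic functions of binary variables [11, 12, 13], and we borrow the nested counter from that literature. A sharp mixing bound needs more than a long ascent. The landscape must be unimodal with a margin, every exit from the path must be costly, and the path length must be proportional to the range of the log-posterior. The landscape must also come from least squares, where adding a variable never worsens the fit. Our contributions are as follows.

1) We improve the bound of [1] by the factor $\log(R/M)$ under the same conditions (Theorem 1).

2) We construct a regression posterior that satisfies these conditions and attains the improved bound. A lower bound of order $n/\lambda$ moves holds for every reversible add-delete-swap sampler, however it weights its proposals (Theorem 2).

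3) For samplers that do not swap below the size cap, such as the one in [1], we prove nearly the same lower bound from the empty model, along paths that never reach the cap (Theorem 3).

The lower bounds use assumptions (P) and (N) of Section 2.3. Their designs violate the eigenvalue conditions of [2], so they concern what follows from unimodality alone.

## 2 Preliminary

### 2.1 Notation

Let $[m]=\{1,\dots,m\}$. The target $\pi$ is a positive distribution on a finite set $\mathcal X$ with mode $x^*$, and $\mathcal N$ is a symmetric neighborhood relation. As in [1], $t_{\rm mix}$ is the worst-case total variation mixing time of the lazy chain $(\mathbf P+\mathbf I)/2$. We fix the tolerance at $1/4$. The letters $c,C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute.

### 2.2 Multiple-try Metropolis algorithm

Let $h>0$ be non-decreasing with $h(u)=uh(1/u)$, and set
$$w(y\mid x)=h\!\left(\frac{\pi(y)|\mathcal N(x)|}{\pi(x)|\mathcal N(y)|}\right).$$
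From $x$, MTM draws $N$ uniform neighbors and selects one, $y$, in proportion to its weight. It then uses $N-1$ uniform neighbors of $y$ to decide acceptance. The chain is $\pi$-reversible, with
$$\mathbf P(x,y)=\frac{N}{|\mathcal N(x)|}\,\mathbb E\,\frac{w(y\mid x)}{\max\{w(y\mid x)+\Sigma_x,\;w(x\mid y)+\Sigma_y\}},\qquad y\in\mathcal N(x).\tag{1}$$
Here $\Sigma_x$ is the total weight $w(\cdot\mid x)$ of $N-1$ independent uniform neighbors of $x$, and $\Sigma_y$ is defined likewise. We use the following non-asymptotic form of the conditions of [1].

(i) Every $x\ne x^*$ has a neighbor $x'$ with $\pi(x')/\pi(x)\ge R$.

(ii) $M_0\le|\mathcal N(x)|\le M$ for all $x$, and $R\ge20M$.

(iii) Either $N=1$, or every $x$ has at most $s_0$ neighbors with $\pi(x')/\pi(x)>T$ and
$$N\le\min\left\{\frac{h(RM_0/M)}{h(TM/M_0)},\ \frac{M_0}{4s_0}\right\}.$$

In [1], the quantities $T,R,M_0,M$ are powers of $p$ and (iii) is a little-$o$ condition. Theorem 1 and Remark 1 of [1] give $t_{\rm mix}=O((M/N)\log(1/\pi_{\min}))$.

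### 2.3 Bayesian variable selection

Let $y=X\beta^*+\varepsilon\in\mathbb R^n$, and let $\mathcal X$ consist of the models $\gamma\subseteq[p]$ with $|\gamma|\le s_{\max}$. The $g$-prior with scale $G$ and the sparsity prior $p^{-\kappa|\gamma|}$ of [1, 2] give
$$\pi(\gamma)\propto e^{-\lambda|\gamma|}S(\gamma)^{-n/2},\qquad S(\gamma)=\frac{\|y\|^2}{G}+\|(\mathbf I-\Phi_\gamma)y\|^2.$$
Here $\lambda=\kappa\log p+\frac12\log(1+G)$, and $\Phi_\gamma$ projects onto the columns in $\gamma$.

A *move* is an addition, a deletion or a swap. Following [1], $\mathcal N(\gamma)$ contains all additions and deletions within $\mathcal X$, and also all swaps when $|\gamma|=s_{\max}$. We may thus take $M_0=p$ and $M=ps_{\max}$. With $\Phi_X$ the projection onto all columns, we assume:

**(P)** $\kappa\ge2$, $\;G\ge\max\{n,p\}^3$, and $\lambda\le\sqrt n$.

**(N)** $0.9n\le\|\varepsilon\|^2\le1.1n$ and $\|\Phi_X\varepsilon\|^2\le\lambda/100$.

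Assumption (P) covers the choice $\kappa=2$, $G=p^3$ of [1] when $n\le p\le e^{\sqrt n/4}$. Assumption (N) holds if $X^\top\varepsilon=0$ and $\|\varepsilon\|^2=n$, as in the examples of [3, 4]. For standard Gaussian noise, it holds with probability tending to one if $\lambda\ge200\operatorname{rank}(X)$ and $n,\lambda\to\infty$.

## 3 Main results

### 3.1 A sharper mixing time bound

**Theorem 1.** *Under (i)–(iii), MTM satisfies*
$$t_{\rm mix}\le C\,\frac MN\cdot\frac{\log(1/\pi_{\min})}{\log(R/M)}.$$

**Remark 1.** In the setting of [1], this saves a factor of order $\log p$. For $N=1$ it sharpens the random walk bound of [4, Theorem 1]. A similar saving was obtained for a fully informed sampler in [4, Theorem 3], using a drift condition.

*Sketch of the proof.* We test the Green function of the chain killed at $x^*$ against its own logarithm, in the spirit of modified log-Sobolev inequalities [14]. Each uphill move then contributes $\log(R/M)$ instead of a constant. See Appendix A.

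### 3.2 A matching lower bound

**Theorem 2.** *Assume (P), let $n$ be sufficiently large, and let $p\ge25\log n$. There are a cap $s_{\max}\asymp\log n$, a design $X$ of rank at most $36\log n+1$ with any $s_{\max}$ columns linearly independent, and $\beta^*$ with support $\{1,2\}$, such that the following hold whenever $\varepsilon$ satisfies (N).*

*(a) The mode is $\{1,2\}$, and $\log(1/\pi_{\min})\le2n$. Conditions (i)–(iii) hold with $R=e^{0.9\lambda}$, $h(u)=\sqrt u$ and any $N\le\max\{1,p/(36s_{\max}^2)\}$.*

*(b) Let $q\ge p^{-2}$. Consider any $\pi$-reversible chain that uses only additions, deletions and swaps, and gives probability at most $q$ to each swap between models of size $s_{\max}$. Then $t_{\rm mix}\ge cn/(q\lambda)$.*

*(c) For every $N$ and every weight function, MTM has $t_{\rm mix}\ge cMn/(N\lambda)$. For $h$ and $N$ as in (a),*
$$t_{\rm mix}\asymp\frac{Mn}{N\lambda}\asymp\frac MN\cdot\frac{\log(1/\pi_{\min})}{\log(R/M)}.$$

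**Remark 2** (Scope). With $q=1$, part (b) covers every reversible informed sampler on these moves, even one that knows the entire posterior. Gaussian noise is allowed as soon as $\lambda\ge10^4\log n$.

**Remark 3** (Rapid mixing). Take $n=\lfloor e^{p/25}\rfloor$, $\kappa=2$ and $G=n^3$. Every chain in (b) then needs $e^{cp}$ iterations. So the conditions of [1] do not imply a mixing time polynomial in $p$ alone, even in linear regression.

*Sketch of the proof.* We build a unimodal quadratic function of $8d$ bits with range $O(2^d)$, whose minimum can be reached cheaply only along paths of length at least $2^d$. Each bit is represented by two predictors, and the cap turns bit flips into swaps. The true predictors form a suppressor pair [15] that becomes useful only at the end of the path. See Appendices B and C.

### 3.3 Slow mixing away from the size cap

The slow paths in Theorem 2 consist of models of maximal size, so one may suspect that the cap causes the problem. For the sampler of [1], it does not.

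**Theorem 3.** *Fix $\delta\in(0,1)$. There is $K=K(\delta)$ with the following property. Assume (P), let $n$ be sufficiently large, and let $(\log n)^K\le s_{\max}\le\min\{p,n/3\}$. There are a design of rank at most $2s_{\max}$ with any $s_{\max}$ columns linearly independent, and $\beta^*$ with support $\{1,2\}$, such that the following hold whenever $\varepsilon$ satisfies (N).*

*(a) Every model other than $\{1,2\}$ admits an addition or deletion with posterior ratio at least $R=e^{0.9\lambda}$. Conditions (i)–(iii) hold with $h(u)=\sqrt u$ and any $N\le\max\{1,p/(12s_{\max}^2)\}$.*

*(b) Consider any $\pi$-reversible chain that uses only additions and deletions from models of size below $s_{\max}$, and gives probability at most $q$ to each addition or deletion. Started at the empty model, it is at total variation distance more than $1/2$ from $\pi$ at all times $t\le(n/\lambda)^{1-\delta}/q$.*

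For MTM we may take $q=N/p$. When $p\le n/3$, the choice $s_{\max}=p$ removes the cap altogether.

*Sketch of the proof.* Without a cap, a sampler can try to finish quickly by never deleting anything. We prevent this with large groups of variables that are individually negligible but jointly block the next useful addition. The sampler must remove them, and in doing so it resets a counter in base $B$. Each digit multiplies the path length by $B$ and the signal energy by only $B^{1+\delta}$. See Appendix D.

## 4 Discussion

Theorems 1 and 2 determine the worst-case order of the mixing time under the conditions of [1]. A substantially better guarantee for variable selection must use information beyond these conditions. One such assumption is Condition 1 of [3], under which every underfitted model gains from adding a *true* variable. Our examples violate it.

The constructions are asymptotic and extremely collinear, and we have not optimized their constants. They also need the penalty in (P), which makes exits from the long path sufficiently unlikely. We do not know whether Theorem 3 extends to samplers that swap below the cap.

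# Appendices

## A Proof of Theorem 1

For $x\ne x^*$, let $g(x)$ be a most probable neighbor of $x$. We first repeat the estimate of [1]:
$$\mathbf P(x,g(x))\ge\alpha:=N/(4M).$$
Put $y=g(x)$ in (1). Then $w(y\mid x)\ge h(RM_0/M)$ and $w(y\mid x)\ge w(x\mid y)$. With probability at least $1/2$, all $2N-2$ auxiliary points have posterior ratio at most $T$. On that event $\Sigma_x,\Sigma_y\le w(y\mid x)$ by (iii), which proves the estimate.

Each state has at most $M$ preimages under $g$. Hence, for every function $H\ge0$,
$$\sum_{z\ne x^*}\pi(z)H(g(z))\le\frac MR\sum_z\pi(z)H(z).\tag{2}$$
The same counting gives $\pi(x^*)\ge1-M/R\ge0.95$.

Start the chain at $x\ne x^*$. Let $\pi(z)V(z)$ be the expected number of visits to $z$ before hitting $x^*$, so that $\tau=\sum_z\pi(z)V(z)$ is the expected hitting time. By reversibility,
$$V(x^*)=0,\qquad(\mathbf I-\mathbf P)V=\mathbf 1_x/\pi(x)-\mathbf 1_{x^*}/\pi(x^*).$$
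Moreover, $V(x)$ is the effective resistance between $x$ and $x^*$ [16, Chapter 9]. It is at most the resistance of the path $x,g(x),g^2(x),\dots$, so $V(x)\le2/(\alpha\pi(x))$. With $H=V+1/\alpha$, we get
$$\langle(\mathbf I-\mathbf P)H,\log H\rangle_\pi=\log(1+\alpha V(x))\le\log(3/\pi_{\min}).$$

The left side is a sum over unordered edges of the non-negative terms $\pi(z)\mathbf P(z,z')(H(z)-H(z'))\log(H(z)/H(z'))$. Keep only the edges $\{z,g(z)\}$, which are distinct. For $u,v>0$ and $\theta\ge1$, we have $(u-v)\log(u/v)\ge(u-\theta v)\log\theta$. Taking $\theta=R/(2M)$ and using (2), the left side is at least
$$\alpha\log\theta\sum_{z\ne x^*}\pi(z)\{H(z)-\theta H(g(z))\}\ge\alpha\log\theta\cdot\frac{\tau-1/\alpha}{2}.$$
Therefore $\tau\le\alpha^{-1}\{1+2\log(3/\pi_{\min})/\log\theta\}$.

Laziness doubles $\tau$. By stationarity, a chain started at $x^*$ is elsewhere at any given time with probability at most $(1-\pi(x^*))/\pi(x^*)\le1/19$. The distance to $\pi$ at time $t$ is thus at most $2\tau/t+1/19+1/20$, which is below $1/4$ for $t\ge14\tau$. Since $\pi_{\min}\le1/R$, the theorem follows. ∎

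## B From least squares geometry to mixing time

Both constructions produce linearly independent *active* columns $X_1,\dots,X_s$ and a vector $\mu\in\operatorname{span}(X_1,X_2)$ with $\|\mu\|^2\le n/(100\lambda)$. We place the other, *null*, columns in general position in an $s_{\max}$-dimensional space orthogonal to the active ones. We set $X\beta^*=\sqrt\lambda\,\mu$ and $r_\gamma=(\mathbf I-\Phi_\gamma)\mu$.

Call a move $\gamma\to\gamma'$ **good** if either

- $\|r_\gamma\|^2-\|r_{\gamma'}\|^2\ge9+\|r_\gamma-r_{\gamma'}\|$, or
- it is a deletion with $\|r_\gamma-r_{\gamma'}\|\le1/10$.

Call a move **bad** if its reverse is good. An addition with $\|r_\gamma-r_{\gamma'}\|\ge4$ is good, and so is the deletion of a null variable. Assumption (P) gives
$$R=e^{0.9\lambda}\ge p^2n^{1.15},\qquad\log(R/M)\asymp\lambda.\tag{3}$$

**Lemma 1.** *Assume (P) and (N). Every good move has posterior ratio at least $R$. Suppose also that every model of active variables other than $\{1,2\}$ has a good move to a neighbor. Then $\pi(\{1,2\})\to1$, and (i)–(iii) hold for $h(u)=\sqrt u$ and $N\le\max\{1,p/(12s\,s_{\max})\}$. If $\lambda s_{\max}\le n$, then $\log(1/\pi_{\min})\le2n$.*

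*Proof.* By (N), $n/2\le S(\gamma)\le2n$ for all $\gamma$. Expanding the squares gives
$$\left|S(\gamma)-S(\gamma')-\lambda(\|r_\gamma\|^2-\|r_{\gamma'}\|^2)\right|\le\lambda\left(\tfrac15\|r_\gamma-r_{\gamma'}\|+\tfrac1{100}\right).$$
A good move of the first kind lowers $S$ by at least $8\lambda$. It therefore raises $-\frac n2\log S$ by at least $2\lambda$, at a penalty of at most $\lambda$. A good move of the second kind raises $S$ by at most $\lambda/25$. It therefore lowers $-\frac n2\log S$ by at most $\lambda/25$, and it saves the penalty $\lambda$. This proves the first claim.

Conditions (i) and (ii) follow, and $\pi(\{1,2\})\ge1-M/R\to1$ as in Appendix A. A move that brings in a null variable lowers $S$ by at most $\lambda/100$, so its ratio is at most $T=e^{\lambda/100}$. There are at most $s_0=3s\,s_{\max}$ other moves. The first term in (iii) equals $\sqrt{R/T}/s_{\max}\ge p/s_{\max}$, so (iii) holds. Finally, any two posterior probabilities have ratio at most $2^ne^{\lambda s_{\max}}$. ∎

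Call a path from $\gamma_0$ *admissible* if it has no bad moves and stops at the first model containing variable 1 or 2, if there is one.

**Lemma 2.** *In the setting of Lemma 1, mark some moves so that every admissible path reaching variable 1 or 2 has at least $L$ marked moves. Suppose that from each model on an admissible path, before it stops, the chain makes a marked non-bad move with probability at most $\alpha$ and a bad move with probability at most $\beta$. If $L\beta/\alpha\to0$, then for large $n$ the chain and its lazy version, started at $\gamma_0$, stay at distance more than $1/2$ from $\pi$ for $t\le L/(4\alpha)$.*

*Proof.* Run the chain until it makes a bad move or reaches variable 1 or 2. A bad move occurs by time $t$ with probability at most $t\beta=o(1)$. The expected number of marked non-bad moves is at most $L/4$. By Markov's inequality, the chain reaches $\{1,2\}$ by time $t$ with probability at most $1/4+o(1)$, whereas $\pi(\{1,2\})\to1$. ∎

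To bound $\beta$, we use that reversibility gives $\mathbf P(\gamma,\gamma')\le\mathbf P(\gamma',\gamma)/R$ for every bad move.

## C Proof of Theorem 2

### C.1 A quadratic counter

Each level $k\in[d]$ has a position $x_k\in\{0,\dots,8\}$ and a target $\tau_k$. We set $\tau_d=8$. For $k<d$, we set $\tau_k=8$ if $x_{k+1}\in\{3,4,5\}$, and $\tau_k=0$ otherwise. Level $k<d$ is *in violation* if $x_{k+1}\in\{1,4,7\}$ and $x_k\ne\tau_k$.

Let $\operatorname{dist}_k$ be the following metric on the path $0,1,\dots,8$. The two *switching* edges $\{2,3\}$ and $\{5,6\}$ have length $2^{k/2}+W_{k-1}$, and the others have length $2^{k/2}$. Here $W_k$ is the total length, so $W_0=0$ and $W_k=8\cdot2^{k/2}+2W_{k-1}\le20\cdot2^k$. Define
$$\mathcal H(x)=\sum_{k\le d}\operatorname{dist}_k(x_k,\tau_k)+\sum_{k<d}2\cdot2^{(k+1)/2}\,\mathbf 1\{\text{level $k$ is in violation}\}.$$

Give level $k$ eight bits $\xi_{k,1},\dots,\xi_{k,8}$, with the conventions $\xi_{k,0}=1$ and $\xi_{k,9}=0$. The level is *sorted* if its bits are non-increasing, and then $x_k$ is the number of ones among the eight. Each term of $\mathcal H$ depends only on a pair $(x_k,x_{k+1})$. Writing $\mathbf 1\{x_k=a\}=\xi_{k,a}-\xi_{k,a+1}$ therefore extends $\mathcal H$ to a quadratic function of all bit vectors. Put
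$$f(\xi)=\mathcal H(\xi)+C_1\sum_k2^k\,\#\{a<a':\xi_{k,a}=0,\ \xi_{k,a'}=1\},$$
where $C_1$ is a large constant. A bit of level $k$ occurs in $O(1)$ monomials of $f$, each with coefficient $O(2^k)$. Call $\xi$ *legal* if all levels are sorted and none is in violation.

**Lemma 3.**

*(a) If $\xi_{d,8}=0$, then flipping some bit, at some level $k$, lowers $f$ by at least $2^{k/2}$.*

*(b) A flip at level $k$ from a legal to an illegal vector raises $f$ by at least $2^{k/2}$.*

*(c) A path of legal vectors from $0$ to $\{\xi_{d,8}=1\}$ has at least $2^d$ flips at level 1.*

*Proof.* (a) If level $k$ is unsorted, flip its first zero. This removes an inversion and creates none, while $\mathcal H$ changes by $O(2^k)$. Since $C_1$ is large, the claim holds.

Otherwise, take the lowest $k$ with $x_k\ne\tau_k$, and move $x_k$ one step toward $\tau_k$. On a switching edge, the distance term of level $k-1$ rises by $W_{k-1}$ and that of level $k$ falls by $2^{k/2}+W_{k-1}$. On any other edge, the former stays zero and the latter falls by $2^{k/2}$. No new violation arises, because switching edges do not touch $\{1,4,7\}$.

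(b) If the flip unsorts the level, the inversion term dominates. Otherwise, either $x_k$ leaves its target, or $x_k$ enters $\{1,4,7\}$ while $x_{k-1}\ne\tau_{k-1}$. In both cases the edge is not a switching edge. In the first case, $f$ rises by at least $2^{k/2}$. In the second, it rises by at least $2\cdot2^{k/2}-2^{k/2}$.

(c) Suppose that $x_k$ travels from one end of the path to the other. It visits $1,4,7$ in this or the reverse order, and at those times legality forces $x_{k-1}=0,8,0$. So $x_{k-1}$ travels between the ends at least twice, and induction finishes the proof. ∎

### C.2 The design

Index the $m=8d$ bits by $b\in[m]$, write $k(b)$ for the level of bit $b$, and set $s_{\max}=m$. Expand
$$f=f(0)+\sum_bf_b\xi_b+\sum_{b<b'}f_{bb'}\xi_b\xi_{b'}.$$
For large constants $C_2$ and then $\Lambda$, choose vectors $v_{b,0},v_{b,1}$ with
$$\|v_{b,a}\|^2=\Lambda(C_22^{k(b)}+af_b),\qquad\langle v_{b,1},v_{b',1}\rangle=\Lambda f_{bb'}/2,$$
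and with all other inner products zero. By diagonal dominance, this Gram matrix is at least $\Lambda\mathbf I$, so such vectors exist and are independent. For $v_\xi=\sum_bv_{b,\xi_b}$, the function $F(\xi)=\|v_\xi\|^2$ equals $\Lambda f(\xi)$ plus a constant. It satisfies $\Lambda\le F\le\rho^2$, where $\rho^2:=\max F=O(2^d)$.

Take a unit vector $e_0$ and the space $Z=\{z\in\mathbb R^m:\sum_bz_b=0\}$, orthogonal to each other and to all $v_{b,a}$. Let $\tilde e_b\in Z$ be the projection of the $b$th coordinate vector. Let $w\in Z$ have coordinates $w_b=10(b-(m+1)/2)$. Define
$$X_{b,a}=\tilde e_b+\zeta(\rho e_0/m+v_{b,a}),\qquad\mu=\rho e_0+w.$$
Variable 1 is $X_{b,1}$ for the bit $b=(d,8)$. Variable 2 is the additional column $X_2=X_1+\zeta'\mu$. These $s=2m+1$ columns are independent, and $\|\mu\|^2\le C2^d$.

Choose the largest $d$ with $C2^d\le n/(100\lambda)$. Then $2^d\asymp n/\lambda$, $m\asymp\log n$ and $m\le11.6\log n$. In particular, $s\le p$ and $m\le p/2$.

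We compute the residuals in the limit $\zeta'\to0$ followed by $\zeta\to0$. There are finitely many models, and every inequality below has slack. The conclusions therefore hold for suitable positive $\zeta,\zeta'$.

A model containing both variables 1 and 2 has zero residual. In any other model, variable 2 acts as variable 1. Call bit $b$ *missing* or *doubled* if the model contains neither or both of its columns. The only linear relation among the $\tilde e_b$ is $\sum_b\tilde e_b=0$, so there are two cases.

- **The set $I$ of missing bits is nonempty.** The limiting active span is generated by $\tilde e_b$ for $b\notin I$ and by $v_{b,1}-v_{b,0}$ for doubled $b$. With $\bar w_I$ the mean of $w_b$ over $I$,
$$\|r\|^2=\rho^2+\sum_{b\in I}(w_b-\bar w_I)^2.$$

- **No bit is missing.** Because of the cap, the model contains exactly one column per bit, and so it encodes a vector $\xi$. The limiting span is $Z\oplus\operatorname{span}(\rho e_0+v_\xi)$, and
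$$\|r_\xi\|^2=\frac{\rho^2F(\xi)}{\rho^2+F(\xi)}\in[\Lambda/2,\ \rho^2/2].$$

We record two consequences. First, any move from the first case to the second is good. Indeed, it lowers $\|r\|^2$ by at least $\|r\|^2/2$, it changes $r$ by at most $2\|r\|$, and $\|r\|\ge\rho$ is large.

Second, a flip $\xi\to\xi'$ at level $k$ that lowers $f$ by at least $2^{k/2}$ is a good swap. It lowers $\|r\|^2$ by at least $\Lambda2^{k/2}/4$. The sine of the angle between $\rho e_0+v_\xi$ and $\rho e_0+v_{\xi'}$ is at most $\|v_\xi-v_{\xi'}\|/\rho$. Hence
$$\|r_\xi-r_{\xi'}\|\le\|v_\xi-v_{\xi'}\|\le C\sqrt\Lambda\,2^{k/2},$$
where $C$ does not depend on $\Lambda$. Taking $\Lambda$ large makes the swap good.

### C.3 Completion of the proof

*Part (a).* Let $\gamma\ne\{1,2\}$ consist of active variables. We exhibit a good move in each case.

- If $\gamma$ contains both 1 and 2, delete any other variable.
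- If it contains exactly one of them, bring in the other, by a swap if $\gamma$ is at the cap. The residual drops from norm at least $\sqrt{\Lambda/2}$ to zero.
- Otherwise, if some bit is doubled, delete one of its columns. The residual does not change.
- Otherwise, if some bit is missing, then $|\gamma|<m$, and we add a column of the largest $b\in I$. For $|I|\ge2$, this lowers $\|r\|^2$ by at least $(w_b-\bar w_I)^2\ge25$. For $|I|=1$, it leads from the first case to the second.
- Otherwise, $\gamma$ encodes a vector with $\xi_{d,8}=0$, and Lemma 3(a) applies.

Lemma 1 with $s\le3s_{\max}$ now gives (a).

*Part (b).* Start at $\xi=0$, and mark the flips at level 1. Moves that create a missing bit are bad, and so are flips to illegal vectors. Admissible paths therefore stay legal, and Lemma 3(c) gives $L=2^d$.

A legal vector has at most two non-bad marked moves, so we take $\alpha=2q$. We may take $\beta=(qp^2+s_{\max})/R$. By (3) and $q\ge p^{-2}$, we have $L\beta/\alpha\le np^2s_{\max}/R\to0$. Lemma 2 gives (b).

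*Part (c).* MTM makes a given move only if that move is among the trials. So (b) applies with $q=2N/M$, both for our uniform proposal and for the mixture proposal in the simulations of [1]. Theorem 1, part (a) and (3) give the matching upper bound. The two bounds together also show that $\log(1/\pi_{\min})\asymp n$. ∎

## D Proof of Theorem 3

### D.1 An idealized least squares problem

Fix integers $B\ge2$ and $d\ge1$, and an even integer $Q\ge1000Bd$. Put
$$D=Q^{44},\qquad E_k=Q^{122}\{2d(B+2)\}^k.$$

We specify a residual vector as an affine function of some coefficients, and $\mu$ is its value at zero. The coefficients are arranged in ordered lists called *cells*, whose entries are called *stages*. A *configuration* gives each cell $J$ a count $n_J$. The first $n_J$ stages of $J$ are *on* and are optimized freely, while the others are fixed at zero.

A *step* changes one count by one. Its *score* is the norm of the resulting change in the least squares residual. A step is *good* if it goes up with score at least $5$, or down with score at most $1/20$. It is *bad* if its reverse is good. Section D.5 realizes steps as additions and deletions of predictors.

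Each level $k\in[d]$ has *tasks* $i\in[B+1]$. Each task has an *opener* cell $\mathsf O_{k,i}$, and each task $i\le B$ also has a *closer* cell $\mathsf C_{k,i}$. Such a cell has $D$ *ballast* stages $\phi_{J,t}$, then some *gates*, and finally one *heavy* stage $\theta_J$. It is *fired* if all its stages are on. A final cell $\mathsf F$ has one gate, followed by a stage whose predictor is $\mu$ itself.

Informally, an opener hands its task to the level below. When that level has finished, the closer takes over the task, and the lower level becomes useless. The next opener waits until the useless ballast has been deleted.

The *signals* are
$$u_d=1,\qquad u_{k-1}=\sum_{i\le B}\theta_{\mathsf O_{k,i}},\qquad a_{k,i}=\theta_{\mathsf O_{k,i}}+\theta_{\mathsf C_{k,i}},$$
with no closer term when $i=B+1$. We also write
$$a_{k,0}=u_k,\quad c_{k,i}=a_{k,i-1}-a_{k,i},\quad\chi_k=a_{k,B+1},\quad\chi_0=u_0,\quad u_{d+1}=0,\quad U=\sum_{k=0}^du_k.$$
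The *heavy rows* of the residual are $\sqrt{E_k}\,u_k$ for $0\le k\le d$, and $\sqrt{E_k}(u_k-a_{k,i})$ for each task.

Ballast stages and gates are called *light*. Each light stage contributes one row, equal to its *field* minus its coefficient. Let $\mathcal W_k$ consist of $\mathsf O_{k,B+1}$ and the closers of level $k$, with $\mathcal W_0=\emptyset$. Define
$$\omega_J=\frac{Q^3}{D}\sum_{t\le D}\phi_{J,t},\qquad\Omega_{k,i}=(B+3)\sum_{j<i}\omega_{\mathsf O_{k,j}}+\sum_{J\in\mathcal W_{k-1}}\omega_J.$$
The fields are as follows.

| Stage | Field |
|---|---|
| Ballast of $\mathsf O_{k,i}$, $i\le B$ | $Qc_{k,i}+Q^{-3}u_k$ |
| Ballast of $\mathsf O_{k,B+1}$ | $Qc_{k,B+1}+Q^{-3}u_{k+1}$ |
| Ballast of $\mathsf C_{k,i}$ | $Q(a_{k,i}+a_{k,i+1})+Q^{-3}u_{k+1}$ |
| First gate of $\mathsf O_{k,i}$ | $Q(c_{k,i}-u_{k-1})$ |
| Further gates (*rungs*) of $\mathsf O_{k,i}$, in order | $Q(t\,c_{k,i}-\Omega_{k,i})$ for $t=2B+5,\ 2B+5-Q^{-2},\ \dots,\ \frac12$ |
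| Gate of $\mathsf C_{k,i}$ | $Q(\chi_{k-1}+a_{k,i+1})$ |
| Gate of $\mathsf F$ | $U/Q+Q\chi_d$ |

There are at most $Q^{45}$ ballast stages, at most $Q^4$ gates, and $s\le Q^{46}$ stages in total.

### D.2 The scores

Suppose that $n_{\mathsf F}\le1$. The *reference solution* first chooses the heavy coefficients to minimize the heavy rows alone. It then sets each light coefficient that is on equal to its field. From now on, signals and fields refer to this solution.

Call a task *served* if one of its cells is fired, and *doubled* if both are. Call a task $i\le B$ *open* if only its opener is fired. A level *transmits* if it has an open task and no doubled task.

**Lemma 4.** *Unserved tasks have $a_{k,i}=0$.*

*If level $k$ does not transmit, then $u_{k-1}=0$ and served tasks have $a_{k,i}=u_k$. In that case no signal depends on the cells below level $k$.*

*If level $k$ transmits with $m$ open tasks, then $u_{k-1}=mu_k/(1+m\eta)$ for some $0<\eta\le1/(2d)$. Its open tasks have $a_{k,i}=u_{k-1}/m$, and its other served tasks have $a_{k,i}=u_k$.*

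*Every $u_k$ is either zero or at least $1/2$.*

*Proof.* Given $u_{k-1}$, the minimum sum of squares of the heavy rows below level $k$ is $\varrho u_{k-1}^2$, where $E_{k-1}\le\varrho\le(B+2)E_{k-1}$. So level $k$ minimizes $E_k\sum_i(u_k-a_{k,i})^2+\varrho u_{k-1}^2$. A doubled task allows $u_{k-1}=0$ at no cost. Otherwise, solving this quadratic problem gives the stated values with $\eta=\varrho/E_k$. The last claim follows from $(1+1/(2d))^{-d}>1/2$. ∎

**Lemma 5.** *Consider steps within $\{n_{\mathsf F}\le1\}$. A light step with field $f$ has score between $|f|-2Q^{-3}U$ and $2|f|+2Q^{-3}U$. If $U\le6Q$ at one endpoint, then:*

*(a) the score is at most $1/20$ for a light step with $|f|\le1/100$, and for a heavy step that changes no signal;*

*(b) the score is at least $5$ for a light step with $|f|\ge6$, and for a heavy step that changes some signal by at least $1/2$.*

*Proof.* All signals lie in $[0,U]$. Hence ballast fields are at most $3QU$ in size, $|\Omega_{k,i}|\le Q^6U$, and all fields are at most $Q^8U$ in size. Let $r^0$ be the reference residual. Its light part has norm at most $Q^{31}U$, and its gate part has norm at most $Q^{10}U$. Both parts vanish on stages that are on.

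Each signal is a linear function of the heavy rows, with norm at most $2Q^{-61}$. In each field, the absolute coefficients of the signals sum to at most $Q^2$. The light rows therefore depend on the heavy rows through a matrix $A=(A_1;A_2)$ with $\|A\|\le Q^{-35}$. The gate rows depend on the ballast coefficients through a matrix $\Gamma$ with at most $Q^{49}$ entries, each of size at most $Q^{-39}$. Thus $\|\Gamma\|\le Q^{-14}$.

A feasible change of the residual has the form
$$v=(x,\ A_1x-\phi,\ A_2x+\Gamma\phi-\psi).$$
Here $x$ is a feasible change of the heavy rows, and $\phi,\psi$ are supported on stages that are on. We have $\|x\|\le\|v\|$ and $\|\phi\|\le2\|v\|$. The heavy part of $r^0$ is orthogonal to $x$, so
$$|\langle r^0,v\rangle|\le(Q^{31}Q^{-35}+2Q^{10}Q^{-14})U\|v\|\le Q^{-3}U\|v\|.$$
The true residual is therefore within $Q^{-3}U$ of $r^0$.

A light step changes $r^0$ by a vector of norm between $|f|$ and $2|f|$. A heavy step that changes no signal leaves $r^0$ unchanged. If a signal changes by at least $1/2$, then the heavy rows change by some norm $\sigma\ge Q^{61}/4$, and $U$ changes by at most $\sigma$. The score is then at least $\sigma-Q^{-3}(2U+\sigma)\ge5$. ∎

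### D.3 Unimodality

**Lemma 6.** *Every configuration has a good step, except the one in which $n_{\mathsf F}=2$ and all other cells are empty.*

*Proof.* If $n_{\mathsf F}=2$, the residual is zero, and any other cell can step down with score zero. If $n_{\mathsf F}=1$, completing $\mathsf F$ has score at least $\sqrt{E_d}$.

Now suppose that $n_{\mathsf F}=0$ and there is no good step. The gate of $\mathsf F$ forces $U\le6Q$ and $\chi_d=0$. Let $k$ be the lowest level with $u_k>0$.

*All cells below level $k$ are empty.* Their ballast fields are at most $Q^{-3}U$, their gate fields are zero, and their heavy stages affect no signal. So a nonempty one would have a good downward step.

*We have $\chi_k=0$.* Otherwise $\chi_k\ge1/2$ and $k<d$, and level $k+1$ has an open task $i$. The cell $\mathsf C_{k+1,i}$ is not fired. Its ballast field is at least $Q/(2B)$, its gate field is at least $Q/2$, and firing it changes $u_k$ to zero. Whatever its count, its next upward step is good. Hence $\chi_k=0$, which means that $k\ge1$ and task $B+1$ of level $k$ is unserved.

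*The served tasks of level $k$ form an initial segment.* Suppose that task $i$ is unserved and task $i+1$ is served. All light fields of $\mathsf C_{k,i}$ are then at least $Q/2$, and firing it raises $a_{k,i}$ to at least $1/2$. So its next upward step is good.

Let $i$ be the first unserved task. For $j<i$, we have $c_{k,j}=0$, so the ballast field of $\mathsf O_{k,j}$ is $Q^{-3}u_k$. Each such opener is therefore empty or has count greater than $D$. If $\nu$ of them are nonempty, then $\Omega_{k,i}=(B+3)\nu u_k$.

Suppose that $\nu=1$. All gates of the one nonempty opener have field zero. If that opener is fired, its task must be doubled, since level $k$ does not transmit, and then unfiring it changes no signal. Either way, it has a good downward step.

Suppose instead that $\nu\ne1$. Then $(B+3)\nu$ is at distance at least $1/2$ from $[\frac12,2B+5]$. Since $c_{k,i}=u_k$, every light field of $\mathsf O_{k,i}$ is at least $Q/4$ in size. Firing it changes $a_{k,i}$ or $u_{k-1}$ by at least $1/2$. So it has a good upward step. Both cases give a contradiction. ∎

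### D.4 Every path without bad steps is long

**Lemma 7.** *A path from the empty configuration to $\{n_{\mathsf F}\ge1\}$ with no bad steps has length at least $B^d$.*

*Proof.* Call a cell *dormant* if $n_J\le D/2$. We track a *pointer* $(k;i_k,\dots,i_d)$ with $0\le k\le d$, omitting $i_0$ when $k=0$. Level $k$ is *finished* if $k=0$ or $i_k=B+1$. We claim that, until $\mathsf F$ moves, the configuration satisfies the following conditions for some pointer.

**(R1)** At each level $l>k$, we have $1\le i_l\le B$.

- The opener $\mathsf O_{l,i_l}$ and the closers $\mathsf C_{l,j}$ with $j<i_l$ are fired.
- The cells $\mathsf O_{l,i_l+1}$ and $\mathsf C_{l,i_l}$ have counts at most $D$. As the only exception, $\mathsf C_{k+1,i_{k+1}}$ may have its gate on if level $k$ is finished.
- The other cells of level $l$ are dormant, and $(B+3)\sum_{j<i_l}n_{\mathsf O_{l,j}}\le D/2$.

**(R2)** If $k\ge1$ and $i_k=B+1$, then the cells of $\mathcal W_k$ are fired. All other cells at levels up to $k$ are dormant.

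**(R3)** If $k\ge1$ and $i=i_k\in\{0,\dots,B\}$, let $\bar\Omega$ be $\Omega_{k,i+1}$ with each $\omega_J$ replaced by $\min\{n_J,D\}/D$.

- The closers $\mathsf C_{k,j}$ with $j\le i$ are fired, and $\mathsf O_{k,i+1}$ is not.
- If $\mathsf O_{k,i+1}$ has $j$ rungs on, then $\bar\Omega\le2B+5-jQ^{-2}$.
- The cells of $\mathcal W_{k-1}$, and $\mathsf O_{k,i}$ if $i\ge1$, are otherwise *unrestricted*.
- All remaining cells at levels up to $k$ are dormant.

The empty configuration satisfies these conditions with pointer $(d;0)$. Under (R1)–(R3), each level has at most one open task, so all $u_l\le1$ and $U\le d+1$. Lemmas 4 and 5 then give the following facts.

1. Unfiring a cell that is required to be fired is bad. It either unserves a task or makes level $k$ transmit, and so changes a signal by at least $1/2$.

2. Every dormant or unrestricted cell has ballast field at most $Q^{-3}$, so adding ballast to it is bad. In particular, $\bar\Omega$ cannot increase. Firing or unfiring an unrestricted cell changes no signal.

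3. For $l>k$, the first gate of $\mathsf O_{l,i_l+1}$ has field zero, because $c_{l,i_l+1}=u_{l-1}$. The gate of $\mathsf C_{l,i_l}$ has field $Q\chi_{l-1}$, which is zero outside the exception in (R1). Turning on a gate with field zero is bad.

4. In (R3), the rung with parameter $t$ has field $Qu_k(t-\bar\Omega)$. When it is the next rung, we have $\bar\Omega\le t$, and turning it on is bad unless $\bar\Omega<t-Q^{-2}$. So the bound on $\bar\Omega$ is preserved.

5. The gate of $\mathsf F$ has field at most $1/1000$ unless the pointer is $(d;B+1)$.

Consequently, every non-bad step preserves (R1)–(R3) with the same pointer, apart from the following two steps and the final step of $\mathsf F$.

*Firing $\mathsf O_{k,i+1}$ in (R3).* All its rungs are on, so $\bar\Omega<1/2$. The cells of $\mathcal W_{k-1}$ and the earlier openers are therefore dormant, and the sum bound in (R1) holds. If $i<B$, the new pointer is $(k-1;0,i+1,i_{k+1},\dots)$, with the entry $0$ omitted when $k=1$. If $i=B$, the entry $i_k$ becomes $B+1$.

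*Firing $\mathsf C_{k+1,i_{k+1}}$ when level $k$ is finished.* The new pointer is $(k+1;i_{k+1},\dots,i_d)$. The next opener has no rungs on, and $\bar\Omega\le\frac12+(B+3)+(B+1)\le2B+5$. So (R3) holds.

The pointer thus advances like an odometer. Before reaching $(d;B+1)$, it visits $(0;i_1,\dots,i_d)$ for every $(i_1,\dots,i_d)\in[B]^d$. ∎

### D.5 Realization and completion of the proof

Write the residual as $\mu$ minus a linear combination of stage vectors $w_{J,t}$. Give each heavy stage a tiny component in a new coordinate of its own. This adds a vanishing ridge penalty, so it changes the scores arbitrarily little.

The stage vectors are now linearly independent. Indeed, only $\mu$ is nonzero in the row $\sqrt{E_d}\,u_d$, the heavy stages have private coordinates, and the light stages form a triangular system.

For a cell with $\ell$ stages, define $\ell$ predictors
$$X_{J,j}=\sum_{t=1}^{\ell}(j\zeta)^{t-1}w_{J,t},\qquad j\in[\ell].$$
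Take any $n_J$ of them. Their successive divided differences span the same space and converge to $w_{J,1},\dots,w_{J,n_J}$ as $\zeta\to0$. For small $\zeta$, the score of every addition or deletion is therefore within $1/20$ of the score of the corresponding step. Good and bad steps become good and bad moves in the sense of Appendix B.

The $s$ predictors are independent. The two predictors of $\mathsf F$, which we label 1 and 2, have $\mu$ in their span. Evaluating the rows at zero gives
$$\|\mu\|^2\le(B+2)E_d+Q^{62}\le Q^{123}(4dB)^d.$$

Now take $B=\lceil(4\log n)^{1/\delta}\rceil$ and $Q=1000B\lceil\log n\rceil$. Let $d$ be the largest integer with
$$Q^{123}B^{(1+\delta)d}\le n/(100\lambda).$$
For large $n$, we have $1\le d\le\log n$ and $4d\le B^\delta$, so $\|\mu\|^2\le n/(100\lambda)$. Also $s\le Q^{46}<(\log n)^K\le s_{\max}$ for a suitable $K=K(\delta)$. Lemmas 6 and 1 give part (a).

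For part (b), start at the empty model and mark all moves. Adding a null variable is bad, so admissible paths use only active variables and stay below the cap. By Lemma 7, we can apply Lemma 2 with
$$L=B^d,\qquad\alpha=qs,\qquad\beta=qp/R,$$
since $L\beta/\alpha\le np/R\to0$ by (3).

Finally, $n/\lambda\ge\sqrt n$, whereas $B$, $Q$ and $s$ are polylogarithmic in $n$. Because $1/(1+\delta)>1-\delta$, the maximality of $d$ gives $B^d/(4s)\ge(n/\lambda)^{1-\delta}$ for large $n$. ∎
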